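\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Interactive Information Bottleneck for a Gaussian Diamond MIMO Channel: The High-SNR Cost of an Uninformed Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the distributed information bottleneck (D-IB) problem for a diamond channel in which the destination echoes the bits of each oblivious relay to the other relay. The source sends an i.i.d. Gaussian signal from $M$ antennas. The two relays have $N_1+N_2\ge M$ antennas, and each knows only its own Rayleigh fading matrix, which is constant over $N_c$ symbols. The destination has no channel state information (CSI). Under a sum constraint on the two links, we determine the bottleneck rate to within $o(\log\log\rho)$ as the SNR $\rho$ grows. To this accuracy, the full rate $M\log\rho$ requires a link overhead of exactly $2(M-N_1)^+(M-N_2)^+N_c^{-1}\log\log\rho$. When $N_1,N_2<M$, the overhead without the echo is at least of order $\log\rho$. The achievable scheme combines coarse CSI with iterative refinement. The upper bound holds for any block length and any number of rounds.
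\end{abstract}

\section{Introduction}

In a disaggregated base station, radio units forward their observations to a decoder over a fronthaul of finite capacity. With one user and two radio units that do not know the codebook, this is a primitive diamond channel with oblivious relays \cite{SSSK,AZCS}. Its rate is given by a distributed version of the information bottleneck (IB) problem \cite{TPB}.

Under fading, the CSI is available at the relays, and any part of it that the decoder needs competes with the signal for the fronthaul \cite{KSKS}. The IB problem with local CSI was studied for one MIMO relay in \cite{XYCS}, for two scalar relays in \cite{XWCS}, and for two MIMO relays by Song \emph{et al.} \cite{Song23}. The last work shows numerically that local channel inversion comes close to the \emph{informed receiver} upper bound, in which the destination has the CSI and the relays cooperate. Inversion requires each relay to have at least as many antennas as the source, and the case of two source antennas and two single-antenna relays is left there for future work. For two transmitted streams, \cite{Song25} compresses the CSI jointly with the signal. The upper bounds in \cite{XYCS,XWCS,Song23,Song25} give the CSI to the destination, so they cannot show what its absence costs.

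A fronthaul also carries traffic towards the radio units. We ask whether this direction can take the place of the CSI: if the destination merely echoes the bits of each relay to the other, how close to the informed receiver bound can one get? The echo brings no new observation into the network and uses no knowledge of the codebook.

We answer this question at high SNR $\rho$, for an i.i.d. Gaussian input and a sum constraint on the links. Suppose that the relays can invert the channel together but not separately. Then the echo reduces the overhead needed for the full rate from at least order $\log\rho$ to order $\log\log\rho$, and no further. We find the exact constant. The reason for the double logarithm is that the destination must pass through about $\log\rho$ scales of resolution. At each scale it unavoidably learns a little about the channel, and in the end it has paid for the channel to an accuracy of about $(\log\rho)^{-1/2}$.

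The model with an echo is an instance of the collaborative distributed IB problem of Vera, Rey Vega and Piantanida \cite{VRP}. They bound its rate region in terms of auxiliary variables and treat jointly Gaussian sources, without fading. Our scheme is a form of iterative refinement \cite{Wil}. Quantized iterations appear in \cite{TL}, and with preconditioners in \cite{ADA,GLP}. Those works count bits up to constant or logarithmic factors, which does not resolve an additive overhead. The main new ingredient here is the matching upper bound.

\section{Problem Formulation}

The observation of relay $k\in\{1,2\}$ consists of $H_k\in\CC^{N_k\times M}$ and
\begin{equation}
y_k=H_kx+n_k .
\end{equation}
Here $x\sim\mathcal{CN}(0,I_M)$ and $n_k\sim\mathcal{CN}(0,\rho^{-1}I_{N_k})$ are i.i.d. over time. The matrix $H_k$ has i.i.d. $\mathcal{CN}(0,1)$ entries and is redrawn independently every $N_c$ symbols. The input, the noises and the two matrices are independent. We write $H=(H_1,H_2)$. The channel of \cite{Song23} has $N_c=1$.

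In a \emph{protocol}, the relays send bits one at a time. The earlier bits determine who speaks next and when the protocol ends, which it must do almost surely. The speaker computes its bit from its observations, its private randomness and the earlier bits. The string $z$ of all bits is the \emph{transcript}.

A code is a protocol for $\ell$ channel uses, where $\ell$ is a multiple of $N_c$. It may depend on independent common randomness $\omega$, known to the relays and the destination. The bottleneck rate with feedback is
\begin{subequations}
\begin{align}
R^{\rm fb}(C)=\sup_{\ell,\ \text{codes}}\ &\tfrac1\ell I(x^\ell;z|\omega)\\
\text{s.t.}\quad&\E[\operatorname{length}(z)]\log 2\le \ell C .
\end{align}
\end{subequations}
Logarithms are natural, and $C=C_1+C_2$ is the sum of the two link capacities. If $N_1=N_2$, the relays can swap roles half of the time, so the same rate is obtained with $C_1=C_2=C/2$.

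\begin{theorem}\label{thm}
Fix $M,N_1,N_2,N_c$ with $N_1+N_2\ge M$, and let
\begin{equation}
d_k=(M-N_k)^+,\qquad \Delta=\frac{2d_1d_2}{N_c}\log\log\rho .
\end{equation}
As $\rho\to\infty$, uniformly in $C\ge0$,
\begin{equation}\label{main}
R^{\rm fb}(C)=\min\Big\{1,\frac{C}{M\log\rho+\Delta}\Big\}M\log\rho+o(\log\log\rho).
\end{equation}
The lower bound holds with an error term $O(1)$.
\end{theorem}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $p(\cdot)$ is a Lebesgue density. The letter $K$ denotes constants that depend on neither $\rho$ nor the code.

We use the following coordinates when $d_1,d_2\ge1$. Split $x$ into $x_1\in\CC^{d_2}$, $x_2\in\CC^{d_1}$ and a possibly empty part $x_0\in\CC^{M-d_1-d_2}$. Let $Q_k$ be the square submatrix of $H_k$ that acts on $(x_k,x_0)$, and define $A_k,F_k,v_k,w_k$ by
\begin{equation}\label{coord}
Q_k^{-1}H_kx=\begin{bmatrix}x_k-A_kx_{3-k}\\ x_0-F_kx_{3-k}\end{bmatrix}=\begin{bmatrix}v_k\\ w_k\end{bmatrix}.
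\end{equation}
With $u=(x_1,x_2)$ and $v=(v_1,v_2)$, we have
\begin{equation}\label{G}
v=Gu,\qquad G=\begin{bmatrix}G_1\\G_2\end{bmatrix}=\begin{bmatrix}I&-A_1\\-A_2&I\end{bmatrix}.
\end{equation}
Put $A=(A_1,A_2)$, $L_k=(A_k,v_k)$ and $P_k=(A_k,F_k,v_k,w_k)$. Thus $P_k$ is the affine plane through $x$ that relay $k$ would see without noise. The observation $(y_k,H_k)$ can be generated from $P_k$ with private randomness.

The matrix $\bar A_k=[A_k;F_k]$ has a density proportional to $\det(I+\bar A_k^H\bar A_k)^{-M}$. The entries of $\bar A_k$, $Q_k^{-1}$ and $G^{-1}$ are rational functions of Gaussian variables, so $\log(1+\|\cdot\|)$ has a finite mean for each of these matrices.

\section{Upper Bound}

The cut-set bound gives $R^{\rm fb}\le\min\{C,M\log\rho+K\}$, which suffices if $d_1d_2=0$. Assume $d_1,d_2\ge1$. We show that a transcript that is informative about $x$ must also be informative about $H$.

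\subsection{Three lemmas}

The first lemma adapts the device of describing a plane by points on it, which is familiar from estimates for the $k$-plane transform \cite{Dru}.

\begin{lemma}\label{two}
Let $u=(u_1,u_2)\in\CC^a\times\CC^b$ and $A\in\CC^{a\times b}$ have a joint density. Let $L=(A,u_1-Au_2)$, and let $u'$ be a conditionally independent copy of $u$ given $L$. Then
\begin{equation}
\E\,\frac{p(L)\,\|u-u'\|^{2a}}{p(A|u)\,p(A|u')\,(1+\|A\|)^{2ab+1}}\le K(a,b).
\end{equation}
\end{lemma}

The second lemma says that, unless $H_1$ is revealed, the destination can learn much about $x$ only if relay 1 learns something as well.

\begin{lemma}\label{learn}
Let $N_1<M$ and $0<\theta<d_1$. For every discrete $z$ of finite entropy,
\begin{equation}
I(x;z)\le I(H_1;z|x)+\Big(1+\frac{N_1}{\theta}\Big)I(x;z|P_1)+K_\theta .
\end{equation}
\end{lemma}

The third lemma is the main step. It concerns the noiseless system \eqref{G}. A \emph{box} is a product of nondegenerate compact intervals in the real coordinates.

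\begin{lemma}\label{core}
Let $(L_1,L_2)$ be uniform on a box on which $G$ is invertible, and let $u=(u_1,u_2)=G^{-1}v$. There are numbers $\varepsilon_n\to0$, depending only on the box, with the following property. Let $z$ be the transcript of a protocol with inputs $L_1$ and $L_2$. If a set $\mathcal S(L_1,z)$ of volume at most $e^{-n}$ contains $u_2$ with probability $\alpha$, then
\begin{equation}
I(A;z|u)\ge 2d_1d_2(\alpha-\varepsilon_n)\log n .
\end{equation}
\end{lemma}

Lemmas \ref{two} and \ref{learn} are proved in Appendix A, and Lemma \ref{core} in Appendix B.

\subsection{One channel use}

\begin{lemma}\label{single}
Uniformly over protocols for one channel use whose transcripts have finite entropy,
\begin{equation}
I(H;z|x)\ge 2d_1d_2\Big(\frac{I(x;z)}{M\log\rho}-o(1)\Big)\log\log\rho .
\end{equation}
\end{lemma}

\begin{proof}
Since $I(x;z)\le M\log\rho+K$, we may assume $I(H;z|x)\le4d_1d_2\log\log\rho$. Let
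\[
n=\frac{\log\rho}{\log\log\rho},\quad g=\log p(x_2|P_1,z),\quad \alpha=\Pr\{g\ge n\}.
\]
The event $g\ge n$ says that $x_2$ lies in a set $\mathcal S(P_1,z)$ of volume at most $e^{-n}$.

We first bound $\alpha$ from below. Given $(P_1,y_2,H_2)$, the vector $x_2$ is independent of $z$. It is Gaussian, with density at most
\[
\Lambda=\big[(1+\|\bar A_1\|)^2(1+\rho\|H_2\|^2)\big]^{d_1}.
\]
Hence $\E[e^g/\Lambda]\le1$, and so $\E(g-d_1\log\rho)^+\le K$. It follows that
\[
I(x;z|P_1)=\E g+h(x_2|P_1)\le n+\alpha d_1\log\rho+K .
\]
Insert this into Lemma \ref{learn}. Since $(1+N_1/\theta)d_1\to M$ as $\theta\uparrow d_1$, we get
\begin{equation}\label{alpha}
\alpha\ge \frac{I(x;z)}{M\log\rho}-o(1).
\end{equation}

Next we reduce to Lemma \ref{core}. Let $\Gamma=(Z,\zeta)$, where
\[
Z=[F_2,\ F_1]\begin{bmatrix}I&A_1\\A_2&I\end{bmatrix}^{-1},\qquad \zeta=x_0-Zu .
\]
Then $F_1=Z[A_1;I]$ and $w_1=\zeta+Z[v_1;0]$, and similarly for relay 2. So, given $\Gamma$, the plane $P_k$ is a function of $L_k$, and $x$ is equivalent to $u$.

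The map $(\bar A_1,\bar A_2,x)\mapsto(L_1,L_2,\Gamma)$ is a diffeomorphism on $\{\det G\ne0\}$. Hence $(L_1,L_2,\Gamma)$ has a continuous density there. Fix $\delta>0$. By taking a lower Riemann sum, we can write its law as a mixture of finitely many uniform laws on boxes in this set and a remainder of weight at most $\delta$. The mixture does not depend on $\rho$. Let $\tau$ be the mixture label, drawn from $(L_1,L_2,\Gamma)$ with fresh randomness.

Given $(\tau,\Gamma)$, and outside the remainder, Lemma \ref{core} applies. Therefore
\begin{align*}
I(H;z|x)&\ge I(P_1,P_2;z|x)=I(P_1,P_2,\tau,\Gamma;z|x)\\
&\ge I(A;z|u,\tau,\Gamma)\\
&\ge2d_1d_2(\alpha-\delta-o(1))\log n .
\end{align*}
The claim follows from \eqref{alpha}, because $\delta$ is arbitrary and $\log n\sim\log\log\rho$.
\end{proof}

\subsection{Block codes}\label{block}

Consider a code with $R=\frac1\ell I(x^\ell;z|\omega)$. For each $\omega$ the transcripts form a prefix-free set. As in the sum-rate bound of \cite{VRP}, this gives
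\begin{equation}\label{split}
\ell C\ge I(x^\ell,H^\ell;z|\omega)=\ell R+I(H^\ell;z|x^\ell,\omega).
\end{equation}
Let $\omega_i$ consist of $\omega$ and all inputs except the input $x(i)$ at time $i$. The inputs are independent, and so are the fading blocks. Hence
\begin{align}
\ell R&\le\sum_i I(x(i);z|\omega_i),\label{sl1}\\
I(H^\ell;z|x^\ell,\omega)&\ge\frac1{N_c}\sum_iI(H(i);z|x(i),\omega_i).\label{sl2}
\end{align}
Given $\omega_i$, relay $k$ can privately generate all its other observations from $H_k(i)$. The code then becomes a protocol for one channel use, and Lemma \ref{single} gives
\[
C\ge R+\Delta\Big(\frac{R}{M\log\rho}-o(1)\Big).
\]
Together with the cut-set bound, this proves the upper bound in Theorem \ref{thm}.

\section{Achievable Scheme}

The relays announce a coarse version of $G$. They then correct for its error locally, using the estimate from the previous round.

\begin{lemma}\label{ach}
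Let $N_1+N_2\ge M$, and let $T$ be an integer with $1\le T\le\log\rho$. A scheme with $T$ refinement rounds achieves a rate of at least $M\log\rho-K$ with
\begin{equation}\label{cost}
C\le M\log\rho+\frac{2d_1d_2}{N_c}\Big(\frac{\log\rho}{T}+\log T\Big)+K ,
\end{equation}
where $K$ does not depend on $T$.
\end{lemma}

Taking $T=\lfloor\log\rho\rfloor$ and time sharing with silence gives the lower bound in Theorem \ref{thm}. The rest of this section proves the lemma. Assume first that $d_1,d_2\ge1$.

\subsection{Coarse CSI}

Let $\epsilon^2=\rho^{-1/T}/(8T)$. In each fading block, the relays send the integer parts of the real coordinates of $A$. They then send one further binary digit of every coordinate at a time, which costs $4d_1d_2$ bits per step. After $j$ steps, the resulting matrix $\hat G$ satisfies $\|G-\hat G\|\le M2^{-j}$. They stop as soon as $\hat G$ is invertible and $M2^{-j}\|\hat G^{-1}\|\le\epsilon$. This happens at the latest when $2^j\ge2M\|G^{-1}\|/\epsilon$. Then
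\[
G=(I+E)\hat G,\qquad\|E\|\le\epsilon,\qquad\|\hat G^{-1}\|\le2\|G^{-1}\| ,
\]
and relay $k$ knows its block row $(G_k-\hat G_k)\hat G^{-1}$ of $E$.

By exchanging two integers, the relays also find the least power of two $\beta\ge1$ that bounds the norms of $\hat G$, $\hat G^{-1}$, $Q_1^{-1}$, $Q_2^{-1}$ and $F_1$. We have $\E\log\beta\le K$. With a prefix code of logarithmic length for the integers, the bits $\phi$ sent so far cost on average at most
\begin{equation}\label{csi}
4d_1d_2\log(1/\epsilon)+K
\end{equation}
nats per fading block.

\subsection{Iterative refinement}

By \eqref{coord}, $Q_k^{-1}y_k$ consists of noisy versions $\tilde v_k,\tilde w_k$ of $v_k,w_k$. Let $D_t=\beta^2\rho^{-t/T}$. For each symbol, define the descriptions $s_0=0$ and
\begin{equation}
s_t=\tilde v-Es_{t-1}+q_t,\qquad q_t\sim\mathcal{CN}(0,D_tI),
\end{equation}
for $t=1,\dots,T$, with fresh noises $q_t$. Relay $k$ can generate the $k$-th block of $s_t$ once $s_{t-1}$ is public.

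With $\bar s=\hat Gu$, we have
\[
s_t=\bar s+b_t+q_t,\qquad b_t=E(\bar s-s_{t-1})+\tilde v-v .
\]
Write $\E_H$ for the expectation given $H$. Then $\E_H\|\bar s\|^2\le MD_0$ and $\E_H\|\tilde v-v\|^2\le MD_T$. By induction,
\begin{equation}\label{ind}
\E_H\|b_t\|^2\le\frac{MD_t}{T}+2MD_T,\quad \E_H\|s_t-\bar s\|^2\le4MD_t .
\end{equation}
So $(\hat x_1,\hat x_2)=\hat G^{-1}s_T$ estimates $u$ with a mean squared error of at most $4M\beta^4/\rho$. Finally, relay 1 generates the description
\[
\hat x_0=\tilde w_1+F_1\hat x_2+q_0,\qquad q_0\sim\mathcal{CN}(0,\beta^6\rho^{-1}I),
\]
for which $\E_H\|\hat x_0-q_0-x_0\|^2\le10M\beta^6/\rho$.

\subsection{Bottleneck rate and compression rate}

Let $\mathbf x$, $\mathbf o$ and $\mathbf s$ collect the inputs, relay observations and descriptions of one fading block. The input is independent of $\phi$, and $\E[\|x-\hat x\|^2|\phi]\le K\beta^6/\rho$. The maximum entropy bound and the cut-set bound give
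\begin{equation}\label{rate}
I(\mathbf x;\mathbf s|\phi)=N_cM\log\rho+O(1).
\end{equation}
Next, $I(\mathbf o;\mathbf s|\mathbf x,\phi)$ is at most the divergence from any reference law of $\mathbf s$ given $(\mathbf x,\phi)$. Choose independent $s_t\sim\mathcal{CN}(\bar s,D_tI)$ and $\hat x_0\sim\mathcal{CN}(x_0,\beta^6\rho^{-1}I)$. By \eqref{ind} and $\rho^{1/T}\ge e$,
\begin{equation}\label{waste}
\frac{I(\mathbf o;\mathbf s|\mathbf x,\phi)}{N_c}\le\sum_{t=1}^T\Big(\frac MT+2Me^{t-T}\Big)+10M\le K .
\end{equation}

To convert the descriptions into bits, we use the conditional form of the strong functional representation lemma \cite{LE}. With common randomness, it lets a sender who knows $(X,U)$ convey an exact sample $Y\sim P_{Y|X,U}$ to receivers who know $U$. The prefix code has mean length at most $I+\log_2(I+1)+5$ bits, where $I=I(X;Y|U)$ in bits.

Apply this to each of the $2T+1$ descriptions in turn, jointly over many fading blocks, with $U$ consisting of $\phi$ and the earlier descriptions. By the chain rule, the cost per block is asymptotically at most
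\[
I(\mathbf o;\mathbf s|\phi)=I(\mathbf x;\mathbf s|\phi)+I(\mathbf o;\mathbf s|\mathbf x,\phi).
\]
Now \eqref{csi}, \eqref{rate} and \eqref{waste} give \eqref{cost}.

If $d_1d_2=0$, one relay inverts an $M\times M$ submatrix of its channel. It announces a power of two $\beta$ that bounds the norm of the inverse, and describes its estimate with added noise of variance $\beta^2/\rho$. The same computation applies. This completes the proofs of Lemma \ref{ach} and Theorem \ref{thm}.

\section{Comparison with the Informed Receiver Bound}

Let $R^{\rm ub}$ be the bound of \cite[Sec.~III]{Song23}. It maximizes $I(x;z|H)$ subject to $I(y_1,y_2;z|H)\le C$ for cooperating relays. Suppose that $N_1+N_2\ge M$. Giving $C/M$ nats to each eigenmode $\lambda$ of the stacked channel yields
\[
R^{\rm ub}\ge M\,\E\log\frac{1+\lambda\rho}{1+\lambda\rho e^{-C/M}} .
\]
With the cut-set bound, $R^{\rm ub}=\min\{C,M\log\rho\}+O(1)$. For $C=c\log\rho$ with $0<c\le M$, Theorem \ref{thm} therefore gives
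\begin{equation}\label{gap}
R^{\rm ub}-R^{\rm fb}=\Big(\frac{2c\,d_1d_2}{MN_c}+o(1)\Big)\log\log\rho .
\end{equation}

Now remove the echo and let $N_1,N_2<M$. The two messages $z_1,z_2$ are independent given $(x^\ell,\omega)$. Hence $R\le R_1+R_2$, where $R_k=\frac1\ell I(x^\ell;z_k|\omega)$. Apply \eqref{split}--\eqref{sl2} to $z_k$, and use Lemma \ref{learn} with $I(x;z_k|P_k)=0$. This gives $C_k\ge R_k+(R_k-K)/N_c$, and so
\begin{equation}\label{nofb}
R\le\frac{N_c}{N_c+1}\,C+K .
\end{equation}
If $N_1+N_2<M$, the same argument applies to the two relays merged into one. Then \eqref{nofb} holds even with the echo, so the antenna condition in Theorem \ref{thm} cannot be dropped.

For example, take the case left open in \cite{Song23}, namely $M=2$ and $N_1=N_2=N_c=1$, with $C_1=C_2=\log\rho$. The informed receiver bound is $2\log\rho+O(1)$. Without the echo, the rate is at most $\log\rho+O(1)$. With the echo, it is $2\log\rho-(2+o(1))\log\log\rho$.

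\section{Conclusions}

For an i.i.d. Gaussian input, $N_1+N_2\ge M$ and a sum constraint on the links, we determined the bottleneck rate with an echo to within $o(\log\log\rho)$. Relays that cannot invert the channel separately attain the pre-log of the informed receiver bound, but they cannot avoid the gap \eqref{gap}. The results are asymptotic and do not quantify the gain at moderate SNR. Arbitrary individual link constraints, optimized inputs and more than two relays remain to be studied.

\appendices

\section{Proofs of Lemmas \ref{two} and \ref{learn}}

\begin{proof}[Proof of Lemma \ref{two}]
The change of variables $(A,u)\mapsto(L,u_2)$ preserves volume. So $(A,u,u_2')$ has density $p(A,u)p(A,u')/p(L)$. With $\xi=u_2'-u_2$, we have $u'=u+(A\xi,\xi)$ and $\|u-u'\|\le(1+\|A\|)\|\xi\|$. The expectation is thus at most
\[
\int \frac{p(u)\,p\big(u+(A\xi,\xi)\big)\,\|\xi\|^{2a}}{(1+\|A\|)^{2a(b-1)+1}}\,dA\,d\xi\,du .
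\]
For fixed $\xi$, split $A$ into the column $A\xi/\|\xi\|$ and its restriction $A^\perp$ to $\xi^\perp$, and use $\|A\|\ge\|A^\perp\|$. The substitution $\eta=A\xi$ absorbs $\|\xi\|^{2a}$. The integral over $(\eta,\xi,u)$ then equals one. The remaining integral over $A^\perp$, which has real dimension $2a(b-1)$, is finite.
\end{proof}

\begin{proof}[Proof of Lemma \ref{learn}]
Let $J=I(x;z|P_1)$ and $W=I(\bar A_1;z|x)\le I(H_1;z|x)$. Let $x'$ be a conditionally independent copy of $x$ given $(P_1,z)$. Apply Lemma \ref{two} given $z$, with $A=\bar A_1$ and $L=P_1$, and use Jensen's inequality. Since $h(P_1)$ and $h(\bar A_1)$ are finite,
\[
I(P_1;z)\le2W+N_1\E\log\|x-x'\|^{-2}+K .
\]
Given $P_1$, the vector $x$ is Gaussian with identity covariance on a plane of dimension $d_1>\theta$. So $\E[\|x-c\|^{-2\theta}|P_1]$ is bounded uniformly in $c$ and $P_1$. The Donsker--Varadhan inequality gives
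\[
\theta\,\E\log\|x-x'\|^{-2}\le I(x;z,x'|P_1)+K_\theta=J+K_\theta .
\]
Combine these bounds with the chain rule $I(x;z)+W=I(P_1;z)+J$.
\end{proof}

\section{Proof of Lemma \ref{core}}

We cut the protocol into almost $n$ stretches, each of which refines the location of $u$. One stretch reveals so little about $A$ that almost $n$ repetitions of it still reveal almost nothing. As in independent component analysis \cite{Com}, the repetitions nevertheless constrain $A$ tightly, because $G_1u$ and $G_2u$ are independent given $A$. So $A$ must have been known accurately before the stretch began.

Let $a_k$ be the dimension of $v_k$, and let $d=a_1a_2=d_1d_2$. We may assume that $W=I(A;z|u)\le2d\log n$. Fix $\kappa\in(0,1/10]$, take $n$ large, and set
\[
B=\log^2n,\qquad S=\Big\lfloor\frac{n}{40MB}\Big\rfloor,\qquad m=\Big\lfloor\frac{n}{\log^4n}\Big\rfloor .
\]
Constants may depend on the box and on $\kappa$, except that the constant in $O(\kappa)$ depends only on $M$. All estimates are uniform in the protocol.

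We use three elementary facts. If $\xi$ has density $p$, then for every set $\mathcal D$ and $t>0$,
\begin{equation}\label{F1}
\Pr\{\xi\in\mathcal D\}\le\Pr\{p(\xi)>t\}+t\vol\mathcal D .
\end{equation}
The negative part of an information density $\iota$ has mean at most one, so
\begin{equation}\label{F2}
\Pr\{\iota\ge t\}\le(\E\iota+1)/t .
\end{equation}
Finally, for a vector $\xi\neq0$ and with $A_k$ restricted to the box,
\begin{equation}\label{F3}
\vol\{A_k:\|G_k\xi\|\le t\|\xi\|\}\le Kt^2 .
\end{equation}
To see this, take $k=2$ and $t\le1/2$. The condition forces $\|\xi_1\|\ge\|\xi\|/K$. It then confines $A_2\xi_1/\|\xi_1\|$ to a ball of radius $Kt$.

\subsection{Product laws}

Let $\mu$ be a law on the box with density $f_1(L_1)f_2(L_2)$. Call $\mu$ \emph{good} if
\[
\mu\{p_\mu(A_k|u)>e^B\}\le\kappa^2,\qquad k=1,2.
\]
Its \emph{level} $\lambda=\lambda(\mu)$ is the largest number such that $\mu\{f_k(L_k)\ge e^{2a_k\lambda}\}\ge\kappa$ for at least one $k$. In particular,
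\begin{equation}\label{level}
\mu\{f_k(L_k)>e^{2a_k\lambda}\}\le\kappa,\qquad k=1,2 .
\end{equation}

\begin{lemma}\label{ball}
Let $\mu$ be good.

(a) There is a point $c$ with $\mu\{\|u-c\|\le e^{3B-\lambda(\mu)}\}\ge1/2$.

(b) If $\mu\le2\nu$ for a product law $\nu$, then $\lambda(\mu)\le\lambda(\nu)+4B$.
\end{lemma}

\begin{proof}
(a) By symmetry, suppose that the level is attained at $k=1$. Let $L_2'$ be an independent copy of $L_2$, and let $u'$ solve \eqref{G} for $(L_1,L_2')$. By Lemma \ref{two}, Markov's inequality and goodness,
\[
f_1(L_1)\|u-u'\|^{2a_1}\le e^{3B}
\]
except with probability $2\kappa^2+Ke^{-B}\le3\kappa^2$. Given $f_1(L_1)\ge e^{2a_1\lambda}$, we therefore have $\|u-u'\|\le e^{3B/2-\lambda}$ with probability at least $1-3\kappa$.

Fix a value of $(L_1,L_2')$ for which the probability over $L_2$ is at least this large, and put $c=u'$. Then
\[
\mu\{\|v_2-G_2c\|\le Ke^{3B/2-\lambda}\}\ge1-3\kappa .
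\]
This event involves only $L_2$, so we may let $L_1$ be random again. If the event occurs and $\|u-c\|>e^{3B-\lambda}$, then $\|G_2(u-c)\|\le Ke^{-3B/2}\|u-c\|$. By \eqref{F3}, and by \eqref{F1} applied given $u$, this has probability at most $\kappa^2+Ke^{-2B}$. Part (a) follows.

(b) The ball from (a) has $\nu$-probability at least $1/4$. When $u$ lies in it, $\|v_1-G_1c\|\le Ke^{3B-\lambda(\mu)}$. Applying \eqref{F1} and \eqref{level} to $L_1$ under $\nu$ gives
\[
1/4\le\kappa+Ke^{2a_1(\lambda(\nu)-\lambda(\mu)+3B)},
\]
which proves (b).
\end{proof}

\subsection{A monitored run}

We reveal the transcript gradually, in the spirit of the signal splitting in \cite{BGPW}. Suppose that the next bit is not determined by the public record. Let $\pi\le1/2$ be the posterior probability of its less likely value. The speaker sends the \emph{signal} 1 if the bit takes that value. Otherwise it sends 1 with probability $(1/2-\pi)/(1-\pi)$, and 0 with the remaining probability. Given the record, the signal is a fair coin, and a 0 determines the bit. So each bit is determined after finitely many signals, almost surely.

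Put $r_s=e^{-10sB}$. Start with $s=1$, and let $\mu$ denote the current posterior of $(L_1,L_2)$. Repeatedly carry out the first of the following rules that applies.
\begin{enumerate}
\item If $\mu$ is not good, halt.
\item If $\lambda(\mu)\ge10sB$, then \emph{checkpoint $s$ is reached}. If $s=S$, halt. Otherwise take the point $c_s$ from Lemma \ref{ball}(a), and announce whether
\begin{equation}\label{check}
\|v_k-G_kc_s\|\le r_se^{5B}\quad\text{for }k=1,2 .
\end{equation}
Halt if this check fails. If it passes, increase $s$ by one.
\item If the protocol has ended, halt.
\item Send the next signal.
\end{enumerate}
Each signal comes from one relay, and \eqref{check} is a product event. So the posterior is a product law unless a check has failed. A check passes with probability at least $1/2$, by Lemma \ref{ball}(a). Thus every signal and every passed check multiplies the posterior density by at most two. The initial level is a constant, so Lemma \ref{ball}(b) and induction give
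\begin{equation}\label{over}
\lambda(\mu)\le(10s+4)B\quad\text{at checkpoint }s .
\end{equation}

Let $U$ be the final record. Let $\psi$ be the index of the failed check, with $\psi=0$ if none fails. The record is a function of $z$, $\psi$ and independent randomness. Also, $I(A;u)$ is a finite constant. With $\mathsf H$ denoting entropy, it follows that
\begin{equation}\label{info}
I(A;u,U)\le W+\mathsf H(\psi)+K=O(\log n).
\end{equation}
Since $A_k$ is uniform, \eqref{F2} gives
\begin{equation}\label{rare}
\Pr\{p(A_k|u,U)>e^B\}=o(1),\qquad k=1,2 .
\end{equation}
We now bound the probability of each way of halting early.

\emph{Rule 1.} Its probability, multiplied by $\kappa^2$, is at most the sum of the two probabilities in \eqref{rare}. So it is $o(1)$.

\emph{A failed check.} At checkpoint $s$, the event $\|v_2-G_2c_s\|\le Kr_se^{3B}$ has probability at least $1/2$ and is independent of $L_1$. So at least half of the probability that relay 1 fails \eqref{check} lies within this event. When both occur, $u\ne c_s$ and
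\[
\|G_2(u-c_s)\|\le Ke^{-2B}\|u-c_s\| .
\]
At most one check fails, and $U$ determines its point $c_s$. By \eqref{F3}, $A_2$ then lies in a single set of volume at most $Ke^{-4B}$ determined by $(u,U)$. By \eqref{F1} and \eqref{rare}, the total probability of this over all $s$ is $o(1)$. The same holds with the relays exchanged. Hence
\begin{equation}\label{psi}
\Pr\{\psi\ne0\}=o(1),\qquad \mathsf H(\psi)=o(\log n).
\end{equation}

\emph{Rule 3.} Here the record determines $z$, and $\lambda(\mu)<10SB$. We have $v_2=(I-A_2A_1)u_2-A_2v_1$. So, for fixed $L_1$, the values of $L_2$ with $u_2\in\mathcal S(L_1,z)$ have volume at most $Ke^{-n}$. By \eqref{F1} and \eqref{level},
\[
\mu\{u_2\in\mathcal S(L_1,z)\}\le\kappa+Ke^{-n/2}.
\]

Together, these bounds give
\begin{equation}\label{reach}
\Pr\{\text{checkpoint $S$ is reached}\}\ge\alpha-\kappa-o(1).
\end{equation}

\subsection{Repeating one stretch}

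Let $U_s$ be the record when checkpoint $s$ is reached, before its check. Put $U_s=U$ if it is never reached. Then $U_s$ is a function of $U_{s+1}$. Let $q=3M^2$. By telescoping and \eqref{info},
\begin{multline*}
\sum_{s=2}^{S-q}\big[I(A;U_{s+q}|U_s)+\Pr\{s\text{ is reached},\ s+q\text{ is not}\}\big]\\
\le q\,I(A;U)+q=O(\log n).
\end{multline*}
Fix an $s$ whose term is $O(\log n/S)=o(1/m)$.

Consider a value of $U_s$ that reaches checkpoint $s$. Call it \emph{quiet} if, given this value, both $I(A;U_{s+q})$ and the probability of not reaching $s+q$ are at most $\kappa^2/m$. By Markov's inequality and \eqref{reach},
\begin{equation}\label{quiet}
\Pr\{U_s\text{ is quiet}\}\ge\alpha-\kappa-o(1).
\end{equation}

Condition on a quiet value, with posterior $\mu$. Let $\tilde u=c_{s+q-1}$ if checkpoint $s+q$ is reached, and $\tilde u=0$ otherwise. Draw $A$ from $\mu$. Then draw $m$ copies $(v^{(i)},\tilde u^{(i)})$ of $(v,\tilde u)$ that are independent given $A$. Let $X$ and $V_k$ be the matrices with columns $\tilde u^{(i)}$ and $v_k^{(i)}$, respectively, after subtracting the mean column.

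We have $I(A;X)\le mI(A;\tilde u)\le\kappa^2$. By Pinsker's inequality,
\begin{equation}\label{tv}
d_{\rm TV}(P_{A,X},\,P_{A_1}\otimes P_{A_2}\otimes P_X)\le\kappa .
\end{equation}

Let $\gamma=2\sqrt{d/(\kappa m)}$. Let $\mathcal E(X)$ be the set of $A$ in the box for which $G_1X$ and $G_2X$ have full row rank, and unit vectors from their two row spaces have inner products of modulus at most $\gamma$. We claim that
\begin{equation}\label{inE}
\Pr\{A\in\mathcal E(X)\}\ge1-O(\kappa).
\end{equation}

First, we use Pitman's permutation argument \cite{Pit}. Let $\Pi_k$ project onto the row space of $V_k$, which is orthogonal to the all-one vector $\mathbf 1$. Given $A$, the two projections are independent, and their laws are invariant under permutations of the copies. So $\E[\Pi_2|A]$ is a multiple of $I-\mathbf 1\mathbf 1^T/m$ with trace at most $a_2$. Hence $\E\operatorname{tr}(\Pi_1\Pi_2)\le d/(m-1)$. Except with probability $\kappa$,
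\begin{equation}\label{pit}
\|\Pi_1\Pi_2\|^2\le\frac{d}{\kappa(m-1)} .
\end{equation}

Second, we bound the least singular value of $V_k$. Check $s-1$ was passed. So, given $A$, the vector $v_k$ lies in a ball of radius $r=r_se^{15B}$. Also, $p_\mu(A_k)\ge e^{-B}$ with probability $1-o(1)$. By \eqref{level} and \eqref{over},
\[
p_\mu(v_k|A)\le e^B(re^{-19B})^{-2a_k}
\]
except with probability $\kappa+o(1)$.

The part of the ball within distance $t=re^{-20MB}$ of a complex affine hyperplane has volume at most $Kt^2r^{2a_k-2}$. Apply \eqref{F1} for $i=2,\dots,a_k+1$. Except with probability $O(\kappa)$, each of these $v_k^{(i)}$ is at distance at least $t$ from the affine hull of the earlier ones. The square matrix of differences $v_k^{(i)}-v_k^{(1)}$ then has determinant of modulus at least $t^{a_k}$, and norm at most $Kr$. It equals $V_k$ times a matrix of bounded norm, so
\[
\sigma_{\min}(V_k)\ge re^{-20M^2B}/K .
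\]

Third, except with probability $\kappa^2$, all copies pass check $s+q-1$. Then
\[
\|G_kX-V_k\|\le\sqrt m\,re^{-30M^2B}\le\sigma_{\min}(V_k)/m .
\]
Replacing $V_k$ by $G_kX$ thus moves every combination of its rows by a relative amount of at most $1/m$. With \eqref{pit}, this proves \eqref{inE}.

\subsection{The channel was already known}

For $A\in\mathcal E(X)$, let $\mathcal E_1=\{A_1':(A_1',A_2)\in\mathcal E(X)\}$, and define $\mathcal E_2$ likewise. We show that
\begin{equation}\label{vols}
\vol\mathcal E_1\cdot\vol\mathcal E_2\le K\gamma^{4d}\le Km^{-2d}.
\end{equation}
For $A_1'\in\mathcal E_1$, with corresponding matrix $G'$, write
\[
G'G^{-1}=\begin{bmatrix}\Psi&\Psi\Theta\\0&I\end{bmatrix}.
\]
This matrix and its inverse are bounded on the box, so $\Psi$ and $\Theta$ are bounded. From $G_1'=\Psi(G_1+\Theta G_2)$ we get $\Psi=(I-\Theta A_2)^{-1}$ and $A_1'=\Psi(A_1-\Theta)$. By the resolvent identity, $A_1'$ is a $K$-Lipschitz function of $\Theta$ on the set of values that occur.

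Let $Y_k=G_kX$ and $\Sigma_k=Y_kY_k^H$. The row space of $G_1'X$ is that of $Y_1+\Theta Y_2$. For a row vector $\xi$, project $\xi(Y_1+\Theta Y_2)$ and $\xi Y_1$ onto the row space of $Y_2$, and subtract. This gives
\[
\|\xi\Theta Y_2\|\le\gamma\|\xi(Y_1+\Theta Y_2)\|+\gamma\|\xi Y_1\| .
\]
Since $\gamma\le1/2$, it follows that $\|\Sigma_1^{-1/2}\Theta\Sigma_2^{1/2}\|\le4\gamma$. Hence
\[
\vol\mathcal E_1\le K\gamma^{2d}\,\frac{(\det\Sigma_1)^{a_2}}{(\det\Sigma_2)^{a_1}} .
\]
The bound for $\mathcal E_2$ has the reciprocal ratio, which proves \eqref{vols}.

By \eqref{tv}, the bound \eqref{inE} also holds when $A_1$, $A_2$ and $X$ are independent. Under that law, $A_k$ is independent of the set $\mathcal E_k$, so
\[
\Pr\{A_k\in\mathcal E_k,\ p_\mu(A_k)\vol\mathcal E_k\le\kappa\}\le\kappa .
\]
With \eqref{vols}, this gives
\[
\mu\{p_\mu(A_1)\,p_\mu(A_2)\ge m^{2d}/K\}\ge1-O(\kappa)
\]
for every quiet value of $U_s$.

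By \eqref{quiet}, the information density of $A$ and $U_s$ is therefore at least $2d\log m-K$ with probability at least $\alpha-O(\kappa)-o(1)$. Since $\log m\sim\log n$, inequality \eqref{F2} yields
\[
I(A;U_s)\ge2d\,\big(\alpha-O(\kappa)-o(1)\big)\log n .
\]
By \eqref{info} and \eqref{psi}, the left side is at most $W+o(\log n)$. Since $\kappa$ is arbitrary, Lemma \ref{core} follows. \hfill$\square$

\end{document}
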